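# A gradient criterion for contractive inner solvers in split Bregman and primal-dual methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

For regularized least-squares problems, the linear system in the split Bregman method (ADMM) is often replaced by a few warm-started inner iterations, with no error control. We ask which inner solvers, linear or nonlinear, make this safe. A solver is modeled as a fixed homogeneous map from residuals to corrections. Suppose that its error map has Lipschitz constant below $1/3$ in the energy norm. We prove that the method converges on all strongly convex $\ell_1$-regularized problems with the given system matrix if and only if the solver is a gradient field. The constant $1/3$ is sharp. The equivalence extends, with another explicit constant, to every relaxation parameter in $(0,2)$. These gradient solvers give linear convergence for solvable problems with piecewise linear-quadratic regularizers, and a nonergodic $O(1/t)$ rate for Lipschitz regularizers with a nonempty bounded solution set. We also show that, for every system matrix and preconditioner, any fixed number of conjugate gradient steps short of finite termination cycles on some strongly convex $\ell_1$-regularized problem. Repeating the $j$ steps with frozen coefficients restores convergence of the unrelaxed method if the preconditioned condition number $\kappa$ satisfies $(\kappa-1)^j<1/3$.

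**Keywords:** primal-dual method; split Bregman method; inner iterations; conjugate gradients; convex optimization

## 1 Introduction

Many reconstruction tasks in imaging lead to the model

$$\min_{x\in\mathbb R^N} f_1(Bx)+\tfrac12\|Ax-b\|^2, \tag{1}$$

where $A$ and $B$ are matrices and $f_1$ is proper, closed and convex. Its saddle-point form is

$$\min_x\max_v\ \tfrac12\|Ax-b\|^2+\langle Bx,v\rangle-f_1^*(v). \tag{2}$$

The split Bregman method of Goldstein and Osher [1], an instance of the alternating direction method of multipliers (ADMM), solves one linear system per iteration. For a penalty $\gamma>0$, the system matrix is

$$H=A^TA+\gamma B^TB, \tag{3}$$

which we assume to be positive definite.

This system is often too expensive to solve. Zhang, Burger, and Osher [2] avoid it by linearization. Building on the work of Chambolle and Pock [3] and He and Yuan [4], Zhang and Zhu [5] placed these methods in one prediction-correction framework with a symmetric weighting matrix, and proved $O(1/t)$ rates. Their motivation was that applications such as parallel magnetic resonance imaging otherwise call for inner iterations.

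In practice the number of inner iterations is commonly fixed. One Gauss-Seidel sweep is used in [1], and Nien and Fessler [6] use three preconditioned conjugate gradient (CG) steps. The available theory covers only part of this practice. Eckstein and Bertsekas [7] require summable errors, and Eckstein and Yao [8] enforce a relative error test. Bramble, Pasciak, and Vassilev [9] allow a fixed error reduction factor for linear saddle-point systems, and Yue, Yang, Wang, and Yuan [10] do so for the lasso. In both cases the admissible factor depends on the data. Liu, Xu, and Yin [11] allow a fixed number of inner steps under strong convexity. By contrast, Bredies and Sun [12] and Sun [13] showed that suitable *linear symmetric* inner iterations need neither error control nor strong convexity. CG is not of this kind, since its output depends nonlinearly on the residual.

We identify the property that replaces symmetry for a general solver: *the correction must be the gradient of a function of the residual*. For solvers whose error map has Lipschitz constant below $1/3$, this property is necessary and sufficient for convergence on all strongly convex $\ell_1$-regularized problems with the matrix $H$ (Theorem 5). No fixed level of accuracy can replace it. For example, let $H$ have condition number below $4/3$ and more than $100$ distinct eigenvalues. Then split Bregman with $100$ warm-started CG steps cycles on some such problem. With two gradient steps that share one Cauchy step length, it converges on all of them.

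Several earlier ideas enter the convergence proof. The lifting in Lemma 2 is due to Nien and Fessler [6]. Lyapunov functions that depend on the residual appear in the work of Maddison, Paulin, Teh, and Doucet [14] and of Laude and Patrinos [15] on nonlinear preconditioning of gradient and proximal point methods. The averaged sequence in Lemma 3 is a form of Zames-Falb multiplier [16]. For linearized ADMM, the constant $4/3$ in (9) below is due to He, Ma, and Yuan [17].

Section 2 introduces the frame. Section 3 proves convergence for gradient solvers, and Section 4 gives the rates. Section 5 shows that the gradient property is necessary. Section 6 treats specific solvers, and Section 7 concludes.

## 2 Proposed frame

Fix $H\succ0$, $\gamma>0$, and $\rho\in(0,2)$. An *inner solver* is a continuous map $\Phi:\mathbb R^N\to\mathbb R^N$ with $\Phi(\theta r)=\theta\Phi(r)$ for all real $\theta$. We regard $\Phi(r)$ as an approximation of $H^{-1}r$. With $u_k=(v_k,x_k)$ and $\tilde u_k=(\tilde v_k,\tilde x_k)$, the prediction step is

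$$\begin{cases}\tilde v_k=\operatorname{prox}_{\gamma f_1^*}(v_k+\gamma Bx_k),\\ r_k=-A^T(Ax_k-b)-B^T(2\tilde v_k-v_k),\\ \tilde x_k=x_k+\Phi(r_k),\end{cases} \tag{4}$$

and the correction step is

$$u_{k+1}=u_k+\rho(\tilde u_k-u_k). \tag{5}$$

For $\rho=1$ this is split Bregman with a warm-started inner solver. Indeed, put $d_k=\operatorname{prox}_{f_1/\gamma}(Bx_k+v_k/\gamma)$. Moreau's decomposition gives $v_{k+1}=v_k+\gamma(Bx_k-d_k)$, and $r_k$ is the residual at $x_k$ of the split Bregman system

$$Hx=A^Tb+B^T(\gamma d_k-v_{k+1}).$$

We measure pairs $u=(v,x)$ by $\|u\|^2=\|v\|^2/\gamma+\|x\|_H^2$ and put $R_k=\|\tilde u_k-u_k\|$. The set of saddle points of (2) is denoted by $\Omega^*$.

The solver turns an initial error $e$ into $\mathcal E(e)=e-\Phi(He)$. We call it *$\delta$-contractive* if

$$\|\mathcal E(e)-\mathcal E(e')\|_H\le\delta\|e-e'\|_H\quad\text{for all }e,e'. \tag{6}$$

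We call it a *gradient solver* if $\Phi$ is the gradient of a function. A linear solver is a gradient solver exactly when its matrix is symmetric. For nonlinear solvers we use the following test.

**Lemma 1** *Let $\Phi$ be a Lipschitz inner solver. If $D\Phi(r)^Tr=\Phi(r)$ for almost every $r$, then $\Phi$ is a gradient solver.*

*Proof* The function $\frac12\langle r,\Phi(r)\rangle$ is locally Lipschitz. Almost everywhere, its gradient is $\frac12(\Phi(r)+D\Phi(r)^Tr)=\Phi(r)$. Since $\Phi$ is continuous, the function is $C^1$ with gradient $\Phi$. □

## 3 Convergence analysis

Sections 3 and 4 use the following hypothesis.

**Assumption A** $\Phi$ is a gradient solver, and there are $0<m\le L$ such that

$$m\|r-r'\|^2_{H^{-1}}\le\langle\Phi(r)-\Phi(r'),r-r'\rangle\le L\|r-r'\|^2_{H^{-1}}\quad\text{for all }r,r'. \tag{7}$$

Moreover, either

$$m>(1-\rho)^2L\quad\text{and}\quad(3-\rho)^2L-m<4(2-\rho)/\rho, \tag{8}$$

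or

$$\rho=1\quad\text{and}\quad L<\min\{4/3,\ 1+m\}. \tag{9}$$

Condition (9) holds for every $m>0$ when $\rho=1$ and $L\le1$, so the solver may be very inaccurate. In these two sections, $c$ and $C$ denote positive constants that depend only on $m$, $L$, and $\rho$. We write $\Delta a_k=a_{k+1}-a_k$.

We first absorb the data term into the regularizer. Put

$$K=\begin{pmatrix}\sqrt\gamma B\\A\end{pmatrix}H^{-1/2},\qquad f(d,d')=f_1(d/\sqrt\gamma)+\tfrac12\|d'-b\|^2,\qquad\Psi(r)=H^{1/2}\Phi(H^{1/2}r).$$

Then $K^TK=I$. By (7), $\Psi=\nabla q$ for an $m$-strongly convex function $q$ with $L$-Lipschitz gradient and $q(0)=0$.

**Lemma 2** *Let $y_0=Ax_0-b$, $\tilde y_k=\frac12(y_k+Ax_k-b)$, and $y_{k+1}=y_k+\rho(\tilde y_k-y_k)$. Put $\lambda_k=(v_k/\sqrt\gamma,y_k)$, $\tilde\lambda_k=(\tilde v_k/\sqrt\gamma,\tilde y_k)$, and $X_k=H^{1/2}x_k$. Then*

$$\begin{cases}\tilde\lambda_k=\operatorname{prox}_{f^*}(\lambda_k+KX_k),\\ \lambda_{k+1}=\lambda_k+\rho(\tilde\lambda_k-\lambda_k),\\ X_{k+1}=X_k+\rho\Psi\big(-K^T(2\tilde\lambda_k-\lambda_k)\big).\end{cases} \tag{10}$$

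*Proof* The first line follows from $f^*(v,y)=f_1^*(\sqrt\gamma v)+\frac12\|y\|^2+\langle b,y\rangle$, and the second holds by definition. Since $2\tilde y_k-y_k=Ax_k-b$, we have $-K^T(2\tilde\lambda_k-\lambda_k)=H^{-1/2}r_k$. This gives the third line. □

Define

$$w_k=\tilde\lambda_k-\lambda_k,\quad g_k=-K^T\tilde\lambda_k,\quad s_k=-K^Tw_k,\quad z_k=(w_k,g_k),\quad U_k=(\tilde\lambda_k,X_k).$$

These vectors carry the Euclidean norm. By (10),

$$\Delta U_k=\big(\rho w_k+\Delta w_k,\ \rho\Psi(g_k+s_k)\big),\qquad\Delta g_k=\rho s_k+\Delta s_k. \tag{11}$$

Also $KX_k-w_k\in\partial f^*(\tilde\lambda_k)$, which means that

$$-z_k\in F(U_k),\qquad F(\lambda,X):=\big(\partial f^*(\lambda)-KX,\ K^T\lambda\big). \tag{12}$$

The operator $F$ is maximal monotone. Its zeros are the points $\big((v^*/\sqrt\gamma,Ax^*-b),H^{1/2}x^*\big)$ with $(v^*,x^*)\in\Omega^*$. From $\|s_k\|\le\|w_k\|$, $m\|r\|\le\|\Psi(r)\|\le L\|r\|$, and $\tilde y_0=y_0$, we get

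$$R_k\le C\|z_k\|,\qquad\|z_0\|\le CR_0. \tag{13}$$

The next lemma is where the gradient property is essential. Put $\alpha_0=(2-\rho)/\rho$.

**Lemma 3** *There are constants $\alpha_1,\alpha_2>0$ and $\alpha_3\in\mathbb R$, depending only on $m,L,\rho$, that satisfy*

$$\alpha_1<\alpha_0+\alpha_2/4,\qquad\alpha_3+\alpha_2/2<1, \tag{14}$$

*and have the following property. For each $j\ge0$ there are numbers $S_k$, $k\ge j$, such that $S_j\le C\|z_j\|^2$, $S_k\ge\frac m2\|g_k\|^2-\frac{\alpha_3}2\|s_k\|^2$, and*

$$\langle\Psi(g_k+s_k),\Delta g_k\rangle\ge\Delta S_k-\tfrac{\alpha_1}2\|\Delta s_k\|^2+\tfrac{\alpha_2}2\|s_k\|^2. \tag{15}$$

*Proof* **Case (8).** Expand $q$ at $g_k+s_k$, using smoothness for $q(g_{k+1})$ and strong convexity for $q(g_k)$. By (11),

$$\Delta q(g_k)\le\langle\Psi(g_k+s_k),\Delta g_k\rangle+\tfrac L2\|s_{k+1}-(2-\rho)s_k\|^2-\tfrac m2\|s_k\|^2. \tag{16}$$

We have the identity

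$$\|s_{k+1}-(2-\rho)s_k\|^2=(2-\rho)\|\Delta s_k\|^2+(1-\rho)^2\|s_k\|^2+(\rho-1)\Delta\big(\|s_k\|^2\big).$$

So (15) holds with

$$\alpha_1=(2-\rho)L,\quad\alpha_2=m-(1-\rho)^2L,\quad\alpha_3=(\rho-1)L,\quad S_k=q(g_k)-\tfrac{\alpha_3}2\|s_k\|^2.$$

Condition (8) says exactly that $\alpha_2>0$ and $\alpha_1<\alpha_0+\alpha_2/4$. Together with $m\le L$, it also gives $L(1-(2-\rho)^2/4)<1$. Hence $\alpha_3+\alpha_2/2\le L(1-(2-\rho)^2/2)<1$.

**Case (9).** We may assume that $\ell=L-m>0$, since otherwise (8) holds. Now $\Delta g_k=s_{k+1}$. Write $q=\frac m2\|\cdot\|^2+q_0$ and $G_k=\nabla q_0(g_k+s_k)$. The function $q_0$ is convex and nonnegative, and its gradient is $\ell$-Lipschitz. Direct expansion gives

$$m\langle g_k+s_k,s_{k+1}\rangle=\tfrac m2\Big(\Delta\big(\|g_k\|^2\big)-\|\Delta s_k\|^2+\|s_k\|^2\Big). \tag{17}$$

The argument for (16), applied to $q_0$, gives

$$\langle G_k,s_{k+1}\rangle\ge\Delta q_0(g_k)-\tfrac\ell2\|\Delta s_k\|^2. \tag{18}$$

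We need a second lower bound for the left-hand side of (18). The function $q_0$ is a Moreau envelope:

$$q_0(r)=\min_p\big\{\chi(p)+\tfrac\ell2\|r-p\|^2\big\}$$

for a proper closed convex $\chi\ge0$. The minimizer for $r=g_k+s_k$ is $p_k=g_k+s_k-G_k/\ell$, and $G_k\in\partial\chi(p_k)$. For $k\ge j$ define

$$\bar p_j=p_j,\qquad\bar p_{k+1}=\tfrac12(\bar p_k+p_{k+1}),\qquad a_k=g_k-\bar p_k,\qquad\sigma_k=G_k/\ell-a_k.$$

Since $p_{k+1}-\bar p_{k+1}=\Delta\bar p_k$, these sequences satisfy

$$\Delta a_k=\sigma_{k+1},\qquad s_{k+1}=\Delta\bar p_k+\sigma_{k+1},\qquad\Delta G_k=\ell(2\sigma_{k+1}-\sigma_k).$$

The subgradient inequality and the convexity of $\chi$ give

$$\langle G_{k+1},\Delta\bar p_k\rangle\ge\chi(p_{k+1})-\chi(\bar p_{k+1})\ge\Delta\chi(\bar p_k).$$

Since $G_{k+1}=\ell(a_{k+1}+\sigma_{k+1})$, we also have

$$\langle G_{k+1},\sigma_{k+1}\rangle=\tfrac\ell2\Delta\big(\|a_k\|^2\big)+\tfrac{3\ell}2\|\sigma_{k+1}\|^2.$$

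Put

$$T_k=\chi(\bar p_k)+\tfrac\ell2\|a_k\|^2+\ell\big(\tfrac32\|\sigma_k\|^2-2\langle\sigma_k,s_k\rangle+\tfrac16\|s_k\|^2\big).$$

Add the two preceding relations and subtract $\langle\Delta G_k,s_{k+1}\rangle$. Minimizing over $\sigma_k$ in the result, we obtain

$$\begin{aligned}\langle G_k,s_{k+1}\rangle&\ge\Delta T_k+\ell\Big(\tfrac32\|\sigma_k\|^2-\langle\sigma_k,2s_k-s_{k+1}\rangle-\tfrac16\Delta\big(\|s_k\|^2\big)\Big)\\&\ge\Delta T_k-\tfrac\ell3\|\Delta s_k\|^2-\tfrac\ell6\|s_k\|^2.\end{aligned} \tag{19}$$

Moreover, $T_k\ge-\frac\ell2\|s_k\|^2$. Since $\chi(p_j)\le q_0(g_j+s_j)$, we have $T_j\le C\|z_j\|^2$.

By (9), we can choose $\beta>0$ with

$$4L-4-m<3\beta<\min\{\ell,3m\}.$$

Let $\theta=3\beta/\ell$. Add (17), $1-\theta$ times (18), and $\theta$ times (19). This gives (15) and the bounds on $S_k$ with

$$\alpha_1=L-\beta,\quad\alpha_2=m-\beta,\quad\alpha_3=3\beta,\quad S_k=\tfrac m2\|g_k\|^2+(1-\theta)q_0(g_k)+\theta T_k.$$

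The lower bound on $\beta$ is the first inequality in (14). Finally, $4\beta<3\beta+m<4/3$ gives $5\beta+m<2$, which is the second. □

Put $\varepsilon_k=\|\Delta w_k\|+\|s_k\|$. By (11), $\|\Delta z_k\|\le C\varepsilon_k$.

**Lemma 4** *For every $j\ge0$,*

$$\sup_{k\ge j}\|z_k\|^2+\sum_{k\ge j}\varepsilon_k^2\le C\|z_j\|^2. \tag{20}$$

*Proof* The monotonicity of $\partial f^*$ gives $\langle\Delta\tilde\lambda_k,K\Delta X_k-\Delta w_k\rangle\ge0$. By (11), this is equivalent to

$$\langle\Psi(g_k+s_k),\Delta g_k\rangle+\tfrac12\Delta\big(\|w_k\|^2\big)+\tfrac{\alpha_0}2\|\Delta w_k\|^2\le0.$$

Let

$$E_k=\tfrac12\|w_k\|^2+S_k-\tfrac{\alpha_2}4\|s_k\|^2,\qquad V_k=\tfrac{\alpha_0}2\|\Delta w_k\|^2+\tfrac{\alpha_2}4\big(\|s_k\|^2+\|s_{k+1}\|^2\big).$$

Then (15) yields $\Delta E_k\le-V_k+\frac{\alpha_1}2\|\Delta s_k\|^2$. The quantity $\|\Delta s_k\|^2$ is at most $\|\Delta w_k\|^2$ and at most $2(\|s_k\|^2+\|s_{k+1}\|^2)$. Hence

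$$V_k\ge\tfrac12(\alpha_0+\alpha_2/4)\|\Delta s_k\|^2.$$

The first inequality in (14) now gives $\Delta E_k\le-c\varepsilon_k^2$, and the second gives $E_k\ge c\|z_k\|^2$. Since $E_j\le C\|z_j\|^2$, summation proves (20). □

The next lemma says that the iterates travel almost in a straight line while $\varepsilon_k$ is small.

**Lemma 5** *For $j<k$,*

$$\langle z_k,U_k-U_j\rangle\ge(k-j)\|z_k\|\Big(c\|z_k\|-C\sum_{i=j}^{k-1}\varepsilon_i\Big). \tag{21}$$

*Proof* By (11), each step $\Delta U_i$ with $j\le i<k$ differs from $\rho(w_k,\Psi(g_k))$ by at most $C\sum_{l=j}^{k-1}\varepsilon_l$. Also $\langle z_k,(w_k,\Psi(g_k))\rangle\ge\min\{1,m\}\|z_k\|^2$. Summing over $i$ proves the claim. □

**Theorem 1** *Let Assumption A hold, and let $\Omega^*\ne\emptyset$. Suppose that $f_1$ is piecewise linear-quadratic or that $\{\tilde v_k\}$ is bounded. (The latter is automatic if $f_1$ is Lipschitz.) Then $R_k\to0$, and every cluster point of $\{u_k\}$ is a saddle point.*

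*Proof* By Lemma 4, $\{z_k\}$ is bounded. We construct a sequence $\{\theta_k\}$, bounded below, and a constant $C_1$ such that

$$\langle z_k,U_k-U_j\rangle\le\theta_j-\theta_k+C_1\quad\text{for all }j,k. \tag{22}$$

Suppose first that $\{\tilde v_k\}$ is bounded. Since $g_k$ is bounded, so is $A^T\tilde y_k$. The vector $Ax_k-b-\tilde y_k$ is a block of $w_k$. It follows that $A^TAx_k$, $Ax_k$, and $\tilde\lambda_k$ are bounded in turn. Put $\theta_k=\langle\tilde\lambda_k,KX_k\rangle-f^*(\tilde\lambda_k)$. For every $\lambda$, the subgradient inequality gives

$$\langle\lambda,KX_j\rangle-f^*(\lambda)\le\theta_j+\langle w_j,\lambda-\tilde\lambda_j\rangle.$$

Take for $\lambda$ the first component of a zero of $F$, so that $K^T\lambda=0$. This bounds $\theta_j$ below. Taking $\lambda=\tilde\lambda_k$ shows that $\langle g_k,X_k-X_j\rangle-\theta_j+\theta_k$ is bounded above. Since $\langle w_k,\tilde\lambda_k-\tilde\lambda_j\rangle$ is bounded, (22) follows.

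Suppose next that $f_1$ is piecewise linear-quadratic. Then the graph of $F$ is a finite union of polyhedra [18, Proposition 12.30]. Let $\mathcal Z=\{0,z_0,z_1,\dots\}$. Hoffman's bound, applied to each polyhedron, provides a bounded family of points $U^z\in F^{-1}(-z)$, $z\in\mathcal Z$. By monotonicity, there is $C_1$ with

$$\langle z_k-z,U_k\rangle\le\langle z_k-z,U^z\rangle\le C_1\quad\text{for all }k\text{ and }z\in\mathcal Z.$$

Put $\theta_k=\sup_{z\in\mathcal Z}\langle-z,U_k\rangle\ge0$. Then $\theta_k\le C_1-\langle z_k,U_k\rangle$ and $\theta_j\ge-\langle z_k,U_j\rangle$, which gives (22).

Assume now that $z_k\not\to0$. Lemma 4 shows that $\inf_k\|z_k\|>0$ and $\varepsilon_k\to0$. By (21), there is a fixed $n$ such that $\langle z_k,U_k-U_{k-n}\rangle\ge C_1+1$ for all large $k$. Then (22) gives $\theta_k\le\theta_{k-n}-1$ for all large $k$, a contradiction. So $z_k\to0$, and $R_k\to0$ by (13).

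By continuity, a cluster point of $\{u_k\}$ is a fixed point of (4). Since $\Phi(r)=0$ only for $r=0$, it is a saddle point. □

## 4 Convergence rate in a nonergodic sense

Let $D_j=\sup_{i\ge j}\operatorname{dist}(U_i,F^{-1}(0))$. Both rates follow from one estimate.

**Lemma 6** *Let $\Omega^*\ne\emptyset$. There is an integer $M$, depending only on $m,L,\rho$, such that, for all integers $j\ge0$ and $n\ge1$,*

$$\|z_k\|\le CD_j/n+\tfrac14\|z_j\|\quad\text{whenever }k\ge j+Mn^2. \tag{23}$$

*Proof* For every zero $U^*$ of $F$, (12) gives $\langle z_{i+n},U_{i+n}-U_i\rangle\le\langle z_{i+n},U^*-U_i\rangle$. Together with (21), this implies

$$\|z_{i+n}\|\le CD_j/n+C\sum_{l=i}^{i+n-1}\varepsilon_l\quad\text{for }i\ge j.$$

Split $[j,j+Mn^2)$ into $Mn$ intervals of length $n$. By (20), one of them has $\sum\varepsilon_l^2\le C\|z_j\|^2/(Mn)$. On that interval $\sum\varepsilon_l\le C\|z_j\|/\sqrt M$. Apply the displayed bound there, and then apply (20) from the end of the interval. For $M$ large enough, this gives (23). □

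**Theorem 2** *Let Assumption A hold, and let $\Omega^*\ne\emptyset$.*

(i) *If $D=\sup_k\operatorname{dist}(u_k,\Omega^*)$ is finite, then*

$$\|\tilde u_t-u_t\|^2\le\frac{C(D^2+R_0^2)}{t+1}\quad\text{for all }t\ge0.$$

*The number $D$ is finite if $f_1$ is Lipschitz and the solution set of (1) is bounded.*

(ii) *If $f_1$ is piecewise linear-quadratic, then $u_k$ converges R-linearly to a saddle point.*

*Proof* (i) Since $\tilde y_k=Ax_k-b-(\tilde y_k-y_k)$, we have

$$\operatorname{dist}(U_k,F^{-1}(0))\le2\operatorname{dist}(u_k,\Omega^*)+\|w_k\|.$$

So $D_0\le C(D+R_0)$. Let $j_0=0$ and $j_{i+1}=j_i+M4^i$, and put $a_i=2^i\|z_{j_i}\|$. Inequality (23) with $n=2^i$ gives $a_{i+1}\le2CD_0+a_i/2$. Hence $a_i\le\|z_0\|+4CD_0$. Since $j_{i+1}\le M4^{i+1}$, the rate follows from (20) and (13).

If $f_1$ is Lipschitz and the solution set is bounded, then $F^{-1}(0)$ is nonempty and bounded. A maximal monotone operator on a Euclidean space is locally bounded at any point where its value is nonempty and bounded [18, Corollary 12.38]. Since $z_k\to0$, the sequence $\{U_k\}$ is bounded, and so is $\{u_k\}$.

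(ii) A multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz [19]. Apply this to $F^{-1}$ at $0$. Since $z_k\to0$, (20) gives a constant $C_2$ with $D_j\le C_2\|z_j\|$ for all large $j$. Fix $n\ge4CC_2$. By (23), $\|z_k\|\le\frac12\|z_j\|$ for large $j$ and $k\ge j+Mn^2$. Thus $z_k$ and $\Delta u_k$ tend to zero R-linearly. The limit of $u_k$ is a saddle point by Theorem 1. □

## 5 Necessity of the gradient property

We now drop Assumption A. We assume instead that the test of Lemma 1 fails at one point.

**Assumption B** The inner solver $\Phi$ is differentiable at a point $e$, and $J=D\Phi(e)$ satisfies $J^Te\ne\Phi(e)$. Moreover, $\langle e,\Phi(e)\rangle>0$.

Scale $e$ so that $a=\Phi(e)$ satisfies $\langle e,a\rangle=1$. Homogeneity gives $Je=a$. The vectors $a$ and $J^Te$ are distinct, and both have inner product $1$ with $e$. They are therefore linearly independent. So $N\ge2$, and there is a vector $c$ with

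$$\langle c,a\rangle=1,\qquad\langle e,Jc\rangle=-1. \tag{24}$$

Because of these opposite signs, a small data term in the direction $c$ will amplify an oscillation of the residual along $e$. Homogeneity and differentiability at $e$ also give, for $y\in\mathbb R$ and $Z\in\mathbb R^N$,

$$\|\Phi(ye+Z)-ya-JZ\|\le\|Z\|\,\varpi\big(\|Z\|/|y|\big). \tag{25}$$

Here $\varpi$ is bounded and nondecreasing on $[0,\infty]$, and $\varpi(0+)=0$.

For a matrix $\Gamma\succ0$ and a number $\mu>0$, consider the following recursion on $\mathbb R^N\times\mathbb R$:

$$\begin{cases}r_k=-\Gamma x_k-\big(p_k+2\mu\langle e,x_k\rangle\big)e,\\ x_{k+1}=x_k+\rho\Phi(r_k),\\ p_{k+1}=p_k+\rho\mu\langle e,x_k\rangle.\end{cases} \tag{26}$$

**Lemma 7** *Suppose that $H-\Gamma-\mu ee^T\succ0$. There are an invertible $A$ and a matrix $B\in\mathbb R^{(N+1)\times N}$ that satisfy (3) and have the following properties.*

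(i) *For $f_1=\|\cdot\|_1$ and a suitable $b$, every uniformly small solution of (26) is the deviation of an orbit of (4)-(5) from a saddle point, with $p_k$ proportional to the first entry of $v_k$.*

(ii) *If $f_1$ is the indicator function of $\{d:d_1=0\}$, $b=0$, and the last $N$ entries of $v_0$ vanish, then (4)-(5) reduces to (26).*

*Proof* Let $A=\Gamma^{1/2}$. Let the first row of $B$ be $\sqrt{\mu/\gamma}\,e^T$. Let the other rows form a square matrix $B'$ with $\gamma B'^TB'=H-\Gamma-\mu ee^T$. Choose $x^*\ne0$ orthogonal to $e$. After multiplying $B'$ by an orthogonal matrix, we may assume that $B'x^*$ has no zero entry.

For (i), put $v^*=(0,\operatorname{sign}B'x^*)$ and $b=Ax^*+A^{-1}B^Tv^*$. Then $(v^*,x^*)$ is a saddle point. The map $\operatorname{prox}_{\gamma f_1^*}$ clips each entry to $[-1,1]$. Near the saddle point the first entry is not clipped, and the other entries stay at those of $v^*$ if they start there. Let $p_k$ be $\sqrt{\mu/\gamma}$ times the first entry of $v_k$. Substitution in (4)-(5) gives (26) for $(x_k-x^*,p_k)$.

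In (ii), the proximal map keeps the first entry and sets the others to zero. The same computation then holds globally. □

**Theorem 3** *Let Assumption B hold. For every sufficiently large integer $n$, there are $A,B,b$ satisfying (3), with $A$ invertible, such that the scheme (4)-(5) for*

$$\min_x\ \|Bx\|_1+\tfrac12\|Ax-b\|^2$$

*has a $2n$-periodic orbit on which $x_k$ is not constant.*

*Proof* Let $h=\pi/n$. We construct a solution of (26) with $x\not\equiv0$ that changes sign after $n$ steps, where

$$\Gamma=\sigma cc^T+h^4I$$

and $\sigma,\mu>0$ are $O(h^2)$. A small multiple of this solution gives the theorem by Lemma 7(i).

**Step 1: reformulation.** We work with sequences that satisfy $\phi_{k+n}=-\phi_k$, and $\|\phi\|$ denotes the root mean square. The operator $\partial=\Delta/\rho$ is invertible on such sequences, with

$$(\partial^{-1}\phi)_k=-\frac\rho2\sum_{i=k}^{k+n-1}\phi_i,\qquad\|\partial^{-1}\phi\|_\infty\le n\|\phi\|.$$

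On the Fourier mode $e^{\mathrm ilhk}$, $l$ odd, it acts as multiplication by $\omega_l=(e^{\mathrm ilh}-1)/\rho$. Since $1+2\omega_l\ne0$, we can define $\Lambda=-(1+2\partial)^{-1}\partial^2$. Its eigenvalues satisfy

$$\Lambda_1=\frac{h^2}{\rho^2}\big(1-\mathrm i\alpha_0h+O(h^2)\big),\qquad|\Lambda_l|\ge\frac{|\omega_3|^2}{1+2|\omega_3|}=(9+o(1))\frac{h^2}{\rho^2} \tag{27}$$

for $l\not\equiv\pm1\pmod{2n}$. As before, $\alpha_0=(2-\rho)/\rho>0$.

It suffices to find a scalar sequence $y\ne0$ and a vector sequence $Z$ such that

$$\Lambda y=\mu\langle e,\phi\rangle,\qquad Z=-\Gamma\partial^{-1}\phi,\qquad\text{where }\phi=\Phi(ye+Z). \tag{28}$$

Indeed, $x=\partial^{-1}\phi$ and $p=\mu\partial^{-1}\langle e,x\rangle$ then solve (26) with $r=ye+Z$. Since $\Lambda$ is invertible, $x\ne0$.

**Step 2: a compact convex set.** Let $y^\circ_k=\cos kh$ and $C_0=1+\pi\alpha_0\|c\|^2\|a\|/\rho$. Let $\mathcal K$ consist of the pairs $(y,Z)$ such that $y-y^\circ$ has no component in the modes $l=\pm1$ and

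$$\|y-y^\circ\|\le h,\qquad\|Z\|_\infty\le C_0h.$$

All estimates below are uniform on $\mathcal K$.

For $(y,Z)\in\mathcal K$, put $\phi=\Phi(ye+Z)$ and $\eta=\phi-ya-JZ$. If $|y_k|\le\sqrt h$, then $|\cos kh|\le2\sqrt h$ or $|y_k-y^\circ_k|\ge\sqrt h$. The proportion of such indices tends to zero. Hence (25) gives

$$\|\eta\|=o(h),\qquad\|\phi-y^\circ a\|=O(h).$$

**Step 3: a self-map of $\mathcal K$.** Given $(y,Z)\in\mathcal K$, we determine $\sigma,\mu,y^+,Z^+$ from

$$Z^+=-(\sigma cc^T+h^4I)\partial^{-1}\phi,\qquad\Lambda y^+=\mu\big(y^++\langle e,JZ^+\rangle+\langle e,\eta\rangle\big), \tag{29}$$

requiring that $y^+-y^\circ$ have no component in the modes $\pm1$. By (24), the second equation has the form

$$(\Lambda/\mu-1)y^+=\sigma\psi+\eta',\qquad\psi=\partial^{-1}\langle c,\phi\rangle=\partial^{-1}y^\circ+O(1),\qquad\|\eta'\|=o(h).$$

Here $\psi$ and $\eta'$ depend only on $(y,Z)$.

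Write $\sigma=\sigma_0h^2$ and $\mu=h^2/(\rho^2\mu_0)$. In the mode $l=1$, the equation reads

$$\mu_0\big(1-\mathrm i\alpha_0h+O(h^2)\big)=1+\sigma_0\big(-\mathrm i\rho h+O(h^2)\big)+o(h).$$

Its real part and its imaginary part divided by $h$ form a real linear system for $(\mu_0,\sigma_0)$. As $h\to0$, this system tends to $\mu_0=1$, $\rho\sigma_0=\alpha_0\mu_0$. For small $h$ it therefore has a unique solution, and

$$\mu_0=1+o(1),\qquad\sigma_0=\alpha_0/\rho+o(1).$$

In particular, $\sigma$ and $\mu$ are positive and $O(h^2)$. The equation in the mode $l=-1$ is the complex conjugate.

In the remaining modes, (27) gives $|\Lambda_l/\mu-1|\ge7$. This determines $y^+$, and $\|y^+-y^\circ\|=o(h)$. Also

$$\|Z^+\|_\infty\le n\big(\sigma\|c\|^2+h^4\big)\|\phi\|\le C_0h.$$

Thus $(y,Z)\mapsto(y^+,Z^+)$ is a continuous self-map of $\mathcal K$ for small $h$. It has a fixed point by Brouwer's theorem. At a fixed point, (29) is (28). □

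The cycle in Theorem 3 is obtained by tuning the data. The next result shows that failure also occurs robustly.

**Theorem 4** *Let Assumption B hold with $J+J^T\succeq0$. Let $f_1$ be the indicator function of $\{d:d_1=0\}$, and let $b=0$. There are $A,B$ satisfying (3), with $A$ invertible, for which the iterates grow exponentially from a nonempty open set of starting points. This persists under all sufficiently small changes of $A$ and $B$ that preserve (3).*

*Proof* In (26), take $\mu=h^2$ and $\Gamma=h^2(2cc^T+hI)$ with $h>0$ small. Put

$$\Gamma_1=2cc^T+2ee^T+hI,\quad P=I-ae^T,\quad\zeta_k=\langle e,x_k\rangle+\mathrm ip_k/h,\quad Y_k=Px_k.$$

Then $x_k=Y_k+a\operatorname{Re}\zeta_k$, and

$$\begin{aligned}\zeta_{k+1}&=(1+\mathrm i\rho h)\zeta_k-\rho h^2\langle e,J\Gamma_1x_k\rangle-\rho h\langle e,\eta_k\rangle,\\ Y_{k+1}&=Y_k-\rho h^2PJ\Gamma_1x_k-\rho hP\eta_k.\end{aligned} \tag{30}$$

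Here $\eta_k$ is the remainder in (25) for $y=\operatorname{Im}\zeta_k$ and $Z=h\Gamma_1x_k$.

Let $\vartheta=\arctan\rho h$ and $\xi_k=e^{-\mathrm ik\vartheta}\zeta_k$. Consider initial data with $\|Y_0\|\le|\zeta_0|=1$. In one step, $(\xi_k,Y_k)$ changes by $O(h^2)(|\xi_k|+\|Y_k\|)$. As functions of $\tau=\rho h^2k$, the interpolated sequences are therefore uniformly bounded and Lipschitz on each interval $[0,T]$.

Take any uniform limit $(\xi,Y)$ as $h\to0$. To identify it, sum the increments given by (30). Terms that carry a factor $e^{\pm\mathrm ik\vartheta}$ or $e^{-2\mathrm ik\vartheta}$ contribute $O(h)$, by summation by parts. On any compact interval where $\xi\ne0$, the proportion of indices with $|\operatorname{Im}\zeta_k|\le\sqrt h$ tends to zero. By (25), the terms with $\eta_k$ contribute $o(1)$ there. Finally, $\langle e,Y\rangle=0$, and (24) gives $\langle e,J\Gamma_1a\rangle=O(h)$. Hence, as long as $\xi\ne0$,

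$$\dot\xi=\tfrac\rho2\xi,\qquad\dot Y=-2\langle c,Y\rangle PJc.$$

It follows that $|\xi(\tau)|=e^{\rho\tau/2}$ on all of $[0,T]$. Since $\langle c,PJc\rangle=\langle c,Jc\rangle+1>0$, the quantity $\langle c,Y\rangle$ decays exponentially. So $\|Y(\tau)\|$ is bounded independently of $T$ and of the initial data.

Fix $T$ large and then $h$ small. By compactness, $n=\lfloor T/(\rho h^2)\rfloor$ steps map the set $\{\|Y\|\le|\zeta|=1\}$ into $\{\|Y\|<|\zeta|,\ |\zeta|>2\}$.

Now apply Lemma 7(ii). The vector $v'$ of the last $N$ entries of $v$ is multiplied by $1-\rho$ at each step. By continuity and homogeneity, for small $\epsilon>0$ the $n$-step map sends the cone

$$\{\|Y\|\le|\zeta|,\ \|v'\|\le\epsilon|\zeta|\}$$

into itself and at least doubles $|\zeta|$. The same holds for nearby $A$ and $B$. This cone has nonempty interior. □

We can now state the characterization. Put $\delta_1=1/3$ and, for $\rho\ne1$,

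$$\delta_\rho=\min\left\{\frac{\rho(2-\rho)}{1+(1-\rho)^2},\ \frac{(2-\rho)^3}{\rho\,(1+(3-\rho)^2)}\right\}.$$

**Theorem 5** *Fix $H\succ0$, $\gamma>0$, and $\rho\in(0,2)$. Let $\Phi$ be a $\delta$-contractive inner solver with $\delta<\delta_\rho$. Consider all problems (1) that satisfy (3) and have a saddle point, and all starting points. The following statements are equivalent.*

(a) *$\Phi$ is a gradient solver.*

(b) *$R_k\to0$ whenever $f_1$ is Lipschitz or piecewise linear-quadratic.*

(c) *$x_k$ converges whenever $f_1=\|\cdot\|_1$ and $A$ is invertible.*

*For $\rho=1$, the constant $1/3$ cannot be increased in either (a)$\Rightarrow$(b) or (a)$\Rightarrow$(c).*

*Proof* By (6), inequality (7) holds with $m=1-\delta$ and $L=1+\delta$. The bound $\delta<\delta_\rho$ gives (9) if $\rho=1$ and (8) otherwise. Hence (a) implies (b) and (c) by Theorems 1 and 2.

Suppose that (a) fails. By Rademacher's theorem and Lemma 1, there is a point $e$ with $D\Phi(e)^Te\ne\Phi(e)$. Since $m>0$, Assumption B holds. The periodic orbit of Theorem 3 violates both (b) and (c).

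For sharpness, let $\rho=1$, $1/3<\delta<1$, and $\Phi=(1+\delta)H^{-1}$. This is a $\delta$-contractive gradient solver. Put $\theta=(3\delta-1)/(1+\delta)\in(0,1)$. Take $f_1=\|\cdot\|_1$, $b=0$, and square matrices with $A^TA=\theta H$ and $\gamma B^TB=(1-\theta)H$. For small $x_0\ne0$ and $v_0=-\gamma Bx_0/2$, we get $r_0=-\frac{3-\theta}2Hx_0$ and $u_1=-u_0$. So $u_k=(-1)^ku_0$. □

## 6 Connections with existing methods

### 6.1 Linear inner solvers

For problem (1), the framework of [5] with weighting matrix $P$ and step size $\tau$ is (4)-(5) with $\Phi=(A^TA+P/\tau)^{-1}$. The split inexact Uzawa method has $\Phi=\tau I$. Bregman operator splitting has $\Phi=(I/\tau+\gamma B^TB)^{-1}$, and exact split Bregman has $\Phi=H^{-1}$. All these matrices are symmetric, as are the preconditioners of [12, 13].

Symmetry cannot be dropped from these results. Any fixed number of steps of a stationary iteration that is a strict contraction in the $H$-norm gives a linear solver $\Phi=W$ with $W+W^T\succ0$. If $W\ne W^T$, then Assumption B holds, and Theorems 3 and 4 apply. This covers Gauss-Seidel sweeps, successive overrelaxation, and contractive multigrid cycles whenever the resulting matrix is nonsymmetric.

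### 6.2 Conjugate gradients

Let $M\succ0$ be a preconditioner. The matrix $T=M^{-1}H$ is self-adjoint in the $H$-inner product. Let $\kappa$ be the ratio of its extreme eigenvalues. If $T$ has at most $j$ distinct eigenvalues, then $j$ CG steps are exact. We assume from now on that $j\ge1$ and that $T$ has more than $j$ distinct eigenvalues.

The error map of $j$ preconditioned CG steps is $\mathcal E_1(e)=\mathcal Re$. Here $\mathcal R=p_e(T)$, and $p_e$ minimizes $\|p(T)e\|_H$ over the polynomials of degree at most $j$ with $p(0)=1$. We also consider the error map $\mathcal E_2(e)=\mathcal R^2e$.

Let $\mathcal O$ be the set of $e$ for which $Te,\dots,T^je$ are linearly independent. Its complement is a proper algebraic set, on which both error maps vanish. On $\mathcal O$, the polynomial $p_e$ is unique and depends smoothly on $e$. Its roots are Ritz values of $T$, so they lie between the extreme eigenvalues. Therefore

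$$\|\mathcal R\|_H\le\varrho:=(\kappa-1)^j.$$

**Lemma 8** *The maps $\mathcal E_1$ and $\mathcal E_2$ are Lipschitz in the $H$-norm, with constants $\varrho$ and $3\varrho^2$. For $e\in\mathcal O$, let $\Pi$ be the $H$-orthogonal projector onto the span of $Te,\dots,T^je$. Then*

$$D\mathcal E_1(e)=(I-2\Pi)\mathcal R,\qquad D\mathcal E_2(e)=\mathcal R(I-4\Pi)\mathcal R. \tag{31}$$

*Proof* The polynomial $p_e$ is characterized by $\langle\mathcal Re,T^ie\rangle_H=0$ for $1\le i\le j$. Differentiate in a direction $\dot e$. Since $\mathcal R$ and $T$ commute and are $H$-self-adjoint,

$$\langle\dot{\mathcal R}e+2\mathcal R\dot e,T^ie\rangle_H=0.$$

The vector $\dot{\mathcal R}e$ lies in the range of $\Pi$, so $\dot{\mathcal R}e=-2\Pi\mathcal R\dot e$. Since $\dot{\mathcal R}$ commutes with $\mathcal R$, this proves (31). The two derivatives have norms at most $\varrho$ and $3\varrho^2$.

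The function $\|\mathcal E_1\|_H$ is an infimum of continuous functions, so it is upper semicontinuous. It vanishes outside $\mathcal O$, and $\|\mathcal E_2\|_H\le\varrho\|\mathcal E_1\|_H$. Hence both maps are continuous everywhere. A segment with an endpoint in $\mathcal O$ has only finitely many points outside $\mathcal O$. Integration along such segments and density give the Lipschitz bounds. □

**Corollary 1** *Let $\Phi$ consist of $j$ preconditioned CG steps, where $M^{-1}H$ has more than $j$ distinct eigenvalues. For every $\gamma>0$ and $\rho\in(0,2)$, the scheme (4)-(5) cycles on some strongly convex $\ell_1$-regularized problem with system matrix $H$. If $\kappa\le2$, it also diverges exponentially on some problem, as in Theorem 4.*

*Proof* Choose $e\in\mathcal O$ with a nonzero component in every eigenspace of $T$, and let $r=He$. We have $\Phi(r)=e-\mathcal Re=\Pi e$, so $\langle r,\Phi(r)\rangle=\|\Pi e\|_H^2>0$. By (31),

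$$D\Phi(r)^Tr-\Phi(r)=\mathcal Re-\mathcal R(I-2\Pi)e=2(\mathcal R-\mathcal R^2)e.$$

If this vector vanished, $p_e$ would take only the values $0$ and $1$ on the spectrum of $T$. The relation $\langle\mathcal Re,Te\rangle_H=0$ would then force $p_e$ to vanish on the whole spectrum. This is impossible, because its degree is at most $j$. Thus Assumption B holds at $r$, and Theorem 3 applies.

If $\kappa\le2$, then $\varrho\le1$. So $\Phi$ is monotone, and Theorem 4 applies. □

Stopping CG when the warm-start residual has dropped by a fixed factor does not remove the problem. Given any positive tolerance, take $M=I$ and $\kappa>1$ sufficiently close to $1$. One step then always meets the tolerance, and Corollary 1 applies with $j=1$.

### 6.3 Conjugate gradients with repeated coefficients

The error map $\mathcal E_2$ is easy to realize. Run $j$ preconditioned CG steps and store their coefficients. Then restart from the result and run the same recurrence with the stored coefficients. The squared residual polynomial is that of Sonneveld's CGS method [20]. For $j=1$, this is the Cauchy-Barzilai-Borwein step of Raydan and Svaiter [21], in which one exact line search step length is used twice.

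**Corollary 2** *The solver with error map $\mathcal E_2$ is a gradient solver. If $\rho=1$ and $(\kappa-1)^j<1/3$, then it satisfies Assumption A, and Theorems 1 and 2 apply. For other $\rho\in(0,2)$, the same holds if $3(\kappa-1)^{2j}<\delta_\rho$.*

*Proof* By (31), $D\mathcal E_2$ is $H$-self-adjoint on $\mathcal O$. So $D\Phi$ is symmetric almost everywhere, and homogeneity gives $D\Phi(r)^Tr=D\Phi(r)r=\Phi(r)$. Lemma 1 shows that $\Phi$ is a gradient solver. By Lemma 8, it is $3\varrho^2$-contractive. Assumption A follows as in the proof of Theorem 5. □

The second pass thus plays the same role for CG as the backward sweep does for Gauss-Seidel.

## 7 Conclusions

Among sufficiently contractive homogeneous inner solvers, the gradient solvers are exactly those for which split Bregman and its relaxed versions converge, without error control, on all strongly convex $\ell_1$-regularized problems with a given system matrix. A fixed number of CG steps lacks this property unless it solves the system exactly. Repeating the CG coefficients supplies the property, and gives convergence under a sufficiently good preconditioner.

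The counterexamples choose $A$ and $B$ subject to (3), and their data term is small compared with the penalty term. They do not show that CG fails on any particular imaging problem. We have not treated solvers that retain information between outer iterations. It also remains open whether Corollary 2 holds without a restriction on $\kappa$, and whether Theorem 1 holds for every closed convex regularizer.
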